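\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Reg}{Reg}

\title{Optimal Reciprocal Moment Approximations for\\ Dice Segmentation under Local Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RankSEG selects a segmentation mask by maximizing the expected Dice score, which is a sum of pixel scores. For labels with Spatially Localized Dependence (SLD), Wang and Dai showed that the Reciprocal Moment Approximation (RMA) recovers each of the $d$ pixel scores to within $\cO(d^{-1})$. The scores are themselves of this size, so the bound does not control the quality of the mask. We first show that $\cO(d^{-1})$ bounds the \emph{sum} of all $d$ errors, and that this is optimal under SLD. We then determine what is achievable when each label depends on a neighborhood of at most $D$ pixels and the expected foreground volume is $q$. The minimax Dice regret of rules that use $k$-wise marginals is $(\Theta(kD/q))^k$, uniformly in $k\le q/D$, and an explicit higher-order RMA attains it. The original RMA has worst-case regret $\Theta(D/q)$, the same order as ignoring dependence. A variance correction computed from the same inputs gives score error $\cO(d^{-3})$ for large objects and the optimal pairwise regret $\Theta((D/q)^2)$. Finally, we give a randomized algorithm that reaches this regret in $\cO(d\log d)$ time on every input.
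\end{abstract}

\section{Introduction}
A segmentation network outputs a probability for each pixel, but its predictions are judged by overlap metrics such as the Dice score. Turning probabilities into a mask is therefore a decision problem of its own. RankSEG~\citep{dai2023} solves it under the conditional independence assumption (CIA). The Reciprocal Moment Approximation (RMA) of \citet{wang2025} makes this solution fast, with an error of $\cO(1/q)$ in the expected Dice score, where $q$ is the expected foreground volume. Earlier comparisons between the expected F-measure and its plug-in version appear in \citep{ye2012,dembczynski2017}, and the maximizers of the plug-in Dice score are characterized in \citep{nordstrom2022}.

Neighboring labels are rarely independent. For arbitrary dependence the Bayes rule is known~\citep{dembczynski2013,waegeman2014}, but it uses about $d^2$ parameters for an image with $d$ pixels, and rules that assume independence can have constant regret~\citep{waegeman2014}. \citet{wang2026} recently took an intermediate route. They model label covariances by Spatially Localized Dependence (SLD), prove that RMA approximates each pixel score to within $\cO(d^{-1})$, and maximize the approximate objective by a fixed-point iteration.

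Their analysis leaves three issues open. (1) An error of $\cO(d^{-1})$ per pixel adds up to $\cO(1)$ over a mask, so no regret bound follows. (2) It does not show that covariances improve on marginals. (3) The iteration is only proved to reach some fixed point within $d$ steps, and its $\cO(d\log d)$ total cost rests on observed convergence.

These issues lead to the following question: \textbf{\textit{how close to the optimal Dice score can one get from low-order dependence information, and can pairwise information be used optimally in $\cO(d\log d)$ time?}} We answer it as follows (see Table~\ref{tab:rates}).
\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
\item \textbf{The sharp error under SLD.} The bound that \citet{wang2026} prove for one pixel holds for the sum over all pixels, under weaker hypotheses. No approximation based on means and covariances does better under SLD alone (Theorem~\ref{thm:sld}).
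\item \textbf{Optimal approximations of every order.} For dependence neighborhoods of size $D$, we construct an order-$k$ RMA with regret $(\cO(kD/q))^k$. We prove a matching lower bound for all rules that use $k$-wise marginals (Theorems~\ref{thm:upper} and~\ref{thm:minimax}).
\item \textbf{An $\cO(d\log d)$ algorithm with a global guarantee.} From the same inputs as RMA, it attains the optimal pairwise regret $\cO((D/q)^2)$. Even the exact maximizer of the RMA objective can have regret $\Omega(D/q)$ (Corollary~\ref{cor:end} and Proposition~\ref{prop:rma}).
\end{itemize}

\begin{table}[h]
\centering\small
\caption{Rates for $q=\Theta(d)$ and fixed $\theta,D,k$. The lower bounds are for $\theta\le1/3$ and $D\ge5$.}
\label{tab:rates}
\begin{tabular}{lllll}
\toprule
Dependence & Scores & Score error & Worst-case regret & Reference\\
\midrule
SLD & RMA & $\cO(d^{-1})$ per pixel & no bound & \citep{wang2026}\\
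SLD & RMA & $\cO(d^{-1})$ in total & $\Theta(d^{-1})$, optimal & Theorem~\ref{thm:sld}\\
local & order 2 & $\cO(d^{-3})$ per pixel & $\Theta(d^{-2})$, optimal & Theorems~\ref{thm:upper}, \ref{thm:minimax}\\
local & order $k$ & $\cO(d^{-k-1})$ per pixel & $\Theta(d^{-k})$, optimal & Theorems~\ref{thm:upper}, \ref{thm:minimax}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
All probabilities are conditional on a fixed image. Let $\bm Y\in\{0,1\}^d$ be the labels, with marginals $p_j$, covariance matrix $\bm\Sigma$ and volume $\Gamma=\sum_jY_j$. Put
\[
q=\E\Gamma>0,\qquad c_j=\Cov(Y_j,\Gamma),\qquad V=\Var\Gamma=\textstyle\sum_jc_j .
\]
A mask is a nonempty set $A\subseteq[d]$. We write $\tau=|A|$ and $x=\tau+q$ throughout, and $v(A)=\sum_{j\in A}v_j$ for any vector $\bm v$. The expected Dice score and the regret of $A$ are
\[
U(A)=\E\frac{2Y(A)}{\tau+\Gamma},\qquad \Reg(A)=\max_{A'}U(A')-U(A).
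\]

\subsection{RankSEG and RMA}
By linearity, $U(A)=2\sum_{j\in A}S_{j,\tau}$, where $S_{j,\tau}$ is defined below. The best mask of volume $\tau$ thus consists of the $\tau$ pixels with the largest scores~\citep{dembczynski2013,dai2023}. RMA replaces $S_{j,\tau}$ by $M_{j,\tau}$:
\[
S_{j,\tau}=\E\frac{Y_j}{\tau+\Gamma},\qquad M_{j,\tau}=\frac{p_j}{\tau+\mu_j},\qquad \mu_j=\E(\Gamma\mid Y_j=1)=q+\frac{c_j}{p_j}.
\]
We set $M_{j,\tau}=0$ if $p_j=0$. An \emph{RMA mask} is a global maximizer of $2\sum_{j\in A}M_{j,|A|}$.

\begin{assumption}[SLD~\citep{wang2026}]\label{asm:sld}
The pixels lie on a planar grid with Euclidean distance $r(i,j)$, and $\Sigma_{ij}=\sqrt{\Sigma_{ii}\Sigma_{jj}}\,\mathcal K_{ij}$, where $\mathcal K_{ij}=\exp(-r(i,j)^2/2\theta^2)$.
\end{assumption}

\begin{theorem}[{\citep[Theorem 3(b)]{wang2026}}]\label{thm:source}
Suppose that SLD holds, $p_j$ is bounded away from zero, and $\mu_j=\Theta(d)$. Then $|M_{j,\tau}-S_{j,\tau}|=\cO(d^{-1})$ for all $j,\tau\in[d]$.
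\end{theorem}

\subsection{Challenges and main ideas}
\textbf{\textit{Approximation.}} A covariance model permits events of probability about $1/d$ on which a constant fraction of the labels move together. Such events change $U$ by order $1/d$, so faster rates require locality beyond pairs. Under this locality we expand the Laplace transform of the score, and group the terms by the order of the marginals they need.

\textbf{\textit{Lower bounds.}} An error in the value of $U$ need not change its maximizer, because larger, known terms usually decide the choice. We construct a law with two very different optimal masks that are \emph{exactly} tied. We then break the tie by an interaction that no $k$ labels reveal.

\textbf{\textit{Optimization.}} With dependent labels the ranking of pixels changes with $\tau$. We show that $\cO(\sqrt d)$ adaptively chosen rankings suffice. Only a segment of each is needed, and planar range searching extracts it without a full sort.

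\section{Method}
Section~\ref{sec:local} states the dependence assumption, Section~\ref{sec:higher} defines the approximate scores, and Section~\ref{sec:alg} maximizes the second-order objective.

\subsection{Local Dependence}\label{sec:local}
We avoid prescribing a kernel, because binary labels can rarely have a Gaussian one.

\begin{proposition}[Range of validity of SLD]\label{prop:feasible}
If SLD holds and three consecutive pixels of a row have $0<p_j<1$, then $\theta\le\big(\log\frac{1+\sqrt5}{2}\big)^{-1/2}<1.45$.
\end{proposition}

For constant marginals, such an obstruction follows from the classical triangle inequality for indicator variograms; see \citep{emery2026}. Proposition~\ref{prop:feasible} allows arbitrary marginals. It shows that SLD at the bandwidth $\theta=300$ used in \citep{wang2026} is a working model that such label laws cannot satisfy exactly. We use instead the standard notion of a dependency graph~\citep{janson1988,feray2016}.

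\begin{assumption}[Local dependence]\label{asm:local}
There is a graph on $[d]$ with maximum degree at most $D-1$ such that $(Y_i)_{i\in T}$ and $(Y_i)_{i\in T'}$ are independent whenever $T,T'$ are disjoint and no edge joins them.
\end{assumption}

The CIA is the case $D=1$. A field with integer dependence range $r$ has $D\le(2r+1)^2$. Correlations may have either sign, and the graph may depend on the image. Our rules need to know neither the graph nor $D$. The assumption enters through the tilted marginals
\[
p_j(z)=\frac{\E[Y_je^{z\Gamma}]}{\E e^{z\Gamma}}=\sum_{m\ge0}\kappa_{j,m}\frac{z^m}{m!}.
\]
Here $\kappa_{j,m}$ is the joint cumulant of $Y_j$ and $m$ copies of $\Gamma$, so it is determined by the $(m+1)$-wise marginals. In particular, $\kappa_{j,0}=p_j$ and $\kappa_{j,1}=c_j$.

\begin{lemma}[Stability under tilting]\label{lem:tilt}
Under Assumption~\ref{asm:local}, for all complex $|z|\le\rho:=1/(40D)$ we have $\E e^{z\Gamma}\ne0$ and $|p_j(z)-p_j|\le p_j/2$ for every $j$.
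\end{lemma}

This is a form of the known cumulant bounds for dependency graphs~\citep{janson1988,feray2016}. We include a short proof that adapts the vertex-deletion induction of Dobrushin; see \citep{scott2005}. The factor $p_j$ on the right makes our rates depend on $q$ rather than on $d$.

\subsection{Higher-order Reciprocal Moment Approximation}\label{sec:higher}
We start from the classical representation $S_{j,\tau}=\int_0^\infty\E[Y_je^{-t(\tau+\Gamma)}]\,dt$ of a reciprocal moment~\citep{cressie1981}; see \citep{audenaert2008} for other expansions of inverse moments. Let $\bar q(z)=\int_0^1\sum_ip_i(sz)\,ds$, so that $\E e^{z\Gamma}=e^{z\bar q(z)}$ near zero. Define polynomials $g_{j,r}$ by expanding in an auxiliary variable $w$:
\begin{equation}\label{eq:H}
H_j(t,w)=p_j(-wt)\exp\{-t[\bar q(-wt)-q]\}=\sum_{r\ge0}g_{j,r}(t)\,w^r .
\end{equation}
The \emph{order-$k$ scores} and the corresponding objective are
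\[
M^{(k)}_{j,\tau}=\sum_{r=0}^{k-1}\int_0^\infty e^{-xt}g_{j,r}(t)\,dt,\qquad U^{(k)}(A)=2\sum_{j\in A}M^{(k)}_{j,\tau}.
\]
Since $g_{j,r}$ involves only the $\kappa_{i,m}$ with $m\le r$, the score $M^{(k)}_{j,\tau}$ is a polynomial in $1/x$ determined by the $k$-wise marginals. From $g_{j,0}=p_j$ and $g_{j,1}=-c_jt+p_jVt^2/2$ we get
\begin{equation}\label{eq:M2}
M^{(1)}_{j,\tau}=\frac{p_j}{\tau+q},\qquad
M^{(2)}_{j,\tau}=\frac{p_j}{\tau+q}-\frac{c_j}{(\tau+q)^2}+\frac{p_jV}{(\tau+q)^3}.
\end{equation}

\textbf{\textit{Intuition.}} The second formula is the usual delta-method correction for a ratio. Expanding $M_{j,\tau}=p_j/(x+c_j/p_j)$ gives its first two terms but misses the third, which has the same order as the second. Restoring it takes no new input, since $V=\sum_jp_j(\mu_j-q)$.

\subsection{Global Optimization over Volumes}\label{sec:alg}
Assume $V\le q^2$. Otherwise the regret bounds in Corollary~\ref{cor:end} exceed one, and any mask may be returned. Write
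\[
M^{(2)}_{j,\tau}=\alpha_\tau(p_j-\lambda_\tau c_j),\qquad \alpha_\tau=\frac{x^2+V}{x^3}\le\frac2q,\qquad \lambda_\tau=\frac{x}{x^2+V}\in(0,1/q].
\]
The slope $\lambda_\tau$ is strictly decreasing in $\tau$. Put $\tilde c_j=c_j-\min_ic_i\ge0$. Let $A(\lambda,\tau)$ consist of the first $\tau$ pixels in decreasing order of $p_j-\lambda\tilde c_j$, with a fixed tie-breaking order for each $\lambda$. Then $A(\lambda_\tau,\tau)$ maximizes $U^{(2)}$ among masks of volume $\tau$. The scalar $W_\tau=\tilde c(A(\lambda_\tau,\tau))$ bounds the cost of reusing a ranking.

\begin{lemma}[Reusing a ranking]\label{lem:reuse}
We have $0\le W_1\le\dots\le W_d\le2d\|\bm c\|_\infty$. For $a\le\tau\le b$,
\[
U^{(2)}(A(\lambda_\tau,\tau))-U^{(2)}(A(\lambda_a,\tau))\le\frac4q(\lambda_a-\lambda_b)(W_b-W_a).
\]
\end{lemma}

The bound is a product of two increments of monotone sequences. This suggests adaptive bisection, as in piecewise polynomial approximation~\citep{birman1967}. Our algorithm has three steps.
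\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item Store the points $(p_j,\tilde c_j)$ in the partition tree of \citet{chan2012}.
\item Process intervals $J$ recursively, starting from $(0,1/q]$. Let $\{a,\dots,b\}=\{\tau:\lambda_\tau\in J\}$, and discard $J$ if this block is empty. Accept the block if $|J|(W_b-W_a)\le\|\bm c\|_\infty/(4q)$. Otherwise split $J$ into two equal half-open intervals.
\item For each accepted block, evaluate $U^{(2)}(A(\lambda_a,\tau))$ for $a\le\tau\le b$. Return the best mask $\widehat A$.
\end{enumerate}

\begin{lemma}[Global optimization]\label{lem:alg}
The output always satisfies $U^{(2)}(\widehat A)\ge\max_AU^{(2)}(A)-\|\bm c\|_\infty/q^2$. For every input $(\bm p,\bm c)$, the algorithm uses $\cO(d\log d)$ arithmetic operations with high probability.
\end{lemma}

For a translation-invariant correlation kernel, $\bm c$ is obtained in $\cO(d\log d)$ time by the convolution of \citet{wang2026}.

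\section{Error Analysis}
We begin with the original RMA. Let $K_\theta=\sum_{h\in\mathbb Z^2}\exp(-\|h\|^2/2\theta^2)$.

\begin{theorem}[Sharp RMA error under SLD]\label{thm:sld}\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For every label law and every $\tau\in[d]$,
\[
\sum_{j=1}^d|M_{j,\tau}-S_{j,\tau}|\le\frac{V}{(\tau+q)^2},
\]
and every RMA mask has regret at most $V/q^2$. Under SLD, $V\le K_\theta q$.
\item There is an absolute constant $c_0>0$ with the following property. For $0<\theta\le1/3$, every sufficiently large square grid of even side carries two SLD laws with the same $\bm p$, with $p_j\ge1/3$ and $\mu_j\ge d/4$, such that every randomized mask has expected regret at least $c_0/d$ under one of them.
\end{enumerate}
\end{theorem}

The hypotheses of Theorem~\ref{thm:source} give $q=\Theta(d)$. Part (a) then implies that theorem and improves its bound on the total error by a factor of $d$. It also covers small objects and vanishing probabilities. If some scores have total error at most $\varepsilon$ for each $\tau$, their maximizer has regret at most $4\varepsilon$. By (b), no scores computed from $(\bm p,\bm\Sigma)$ can therefore guarantee total error $o(d^{-1})$ under SLD.

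Our main results show how far this barrier can be passed under local dependence.

\begin{theorem}[Error of the order-$k$ RMA]\label{thm:upper}
Under Assumption~\ref{asm:local}, for every $k\ge1$:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For all $j,\tau\in[d]$,
\[
|M^{(k)}_{j,\tau}-S_{j,\tau}|\le\frac{6p_j}{\tau+q}\,k!\Big(\frac{160D}{\tau+q}\Big)^k+\frac{3p_j}{2(\tau+1)}\exp\Big(-\frac{\tau+q}{160D}\Big).
\]
For fixed $D,k$ and $q=\Theta(d)$, this is $\cO(d^{-k-1})$.
\item For every mask, $|U^{(k)}(A)-U(A)|\le9\,k!\,\big(160D/(\tau+q)\big)^k$.
\end{enumerate}
\end{theorem}

A \emph{$k$-wise rule} receives the joint law of every set of at most $k$ labels and returns a possibly random mask, with no limit on computation. Consider its worst expected regret over all $d$ and all laws that satisfy Assumption~\ref{asm:local} with $q\ge Q$. Let $\mathcal R_k(D,Q)$ be the infimum of this quantity over $k$-wise rules.

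\begin{theorem}[Minimax regret]\label{thm:minimax}
For all integers $k\ge1$, $D\ge5$ and all $Q\ge kD$,
\[
\frac{k!}{9k}\Big(\frac{D}{300\,Q}\Big)^k\le\mathcal R_k(D,Q)\le18\,k!\Big(\frac{160D}{Q}\Big)^k .
\]
Thus $\mathcal R_k(D,Q)^{1/k}=\Theta(kD/Q)$ with absolute constants. Any maximizer of $U^{(k)}$ achieves the upper bound. The lower bound holds already for laws with $p_j\ge1/3$ and $\mu_j\ge d/5$.
\end{theorem}

So for fixed $k$, each further order of marginals is worth a factor of order $D/q$, and no more. Taking $k=2$ gives an end-to-end guarantee. Write $L_m=\sum_j|\kappa_{j,m}|$.

\begin{corollary}[Regret in $\cO(d\log d)$ time]\label{cor:end}
The mask $\widehat A$ of Section~\ref{sec:alg} satisfies:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Under Assumption~\ref{asm:local}, $\Reg(\widehat A)\le37(160D/q)^2$.
\item For every label law,
\[
\Reg(\widehat A)\le\min\Big\{\frac{3V}{q^2},\ \frac{\|\bm c\|_\infty}{q^2}+\frac{6L_2}{q^3}+\frac{18L_1^2+6L_3}{q^4}\Big\}.
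\]
\end{enumerate}
\end{corollary}

The first bound in (b) shows that $\widehat A$ keeps the optimal rate under SLD alone. The second shows that a finite range is not essential. The regret is $\cO(d^{-2})$ whenever $q=\Theta(d)$ and $\kappa_{j,1},\kappa_{j,2},\kappa_{j,3}$ are uniformly bounded, as they are for fields with uniformly summable cumulants up to order four. The variance term in \eqref{eq:M2} cannot be dropped:

\begin{proposition}[RMA is a first-order rule]\label{prop:rma}
Under Assumption~\ref{asm:local}, every RMA mask has regret at most $D/q$. For each fixed $D\ge1$ there are such laws, with $q\to\infty$, under which every RMA mask has regret at least $(1/27-o(1))D/q$.
\end{proposition}

\section{Conclusion}
We determined the error of RMA under SLD and the minimax Dice regret of $k$-wise rules under local dependence. Pairwise information squares the regret of marginal rules, provided the variance of the volume is included, and this gain is available in $\cO(d\log d)$ time.

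The results have some limits. Assumptions~\ref{asm:sld} and~\ref{asm:local} are not nested, and Theorem~\ref{thm:sld}(b) shows that the faster rates need a hypothesis beyond SLD. As in Theorem~\ref{thm:source}, the moments are taken as known. The lower bounds are worst-case statements and do not conflict with the empirical gains reported in \citep{wang2026}. Our constants are not optimized, and we have not implemented the algorithm. Estimating $\bm c$ from annotations and testing \eqref{eq:M2} on benchmarks are natural next steps.

\appendix
\section{Proofs}
Write $Z=\Gamma-q$. We repeatedly use $2Y(A)\le\tau+\Gamma$ and $2p(A)\le x$. The identity $\frac1{x+Z}=\frac1x-\frac Z{x^2}+\frac{Z^2}{x^2(x+Z)}$ gives
\begin{align}
S_{j,\tau}&=\frac{p_j}{x}-\frac{c_j}{x^2}+\frac1{x^2}\E\frac{Y_jZ^2}{\tau+\Gamma},\label{eq:id1}\\
U(A)-U^{(2)}(A)&=\frac2{x^2}\E\Big[Z^2\Big(\frac{Y(A)}{\tau+\Gamma}-\frac{p(A)}x\Big)\Big].\label{eq:id2}
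\end{align}
Since $|\Sigma_{ij}|\le p_j$, Assumption~\ref{asm:local} implies
\begin{equation}\label{eq:cD}
|c_j|\le Dp_j,\qquad V\le Dq.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:feasible}}
\begin{proof}
Call the pixels $1,2,3$, and put $p=p_2$ and $\varrho=e^{-1/2\theta^2}$. Adjacent labels have correlation $\varrho$, and $Y_1,Y_3$ have correlation $\varrho^4$. For $i\in\{1,3\}$ let
\[
a_i=\PP(Y_i=0\mid Y_2=1),\quad b_i=\PP(Y_i=1\mid Y_2=0),\quad \beta_i=1-a_i-b_i,\quad e_i=pa_i+(1-p)b_i .
\]
Since $\Sigma_{i2}=p(1-p)\beta_i$, we have $\beta_i=\varrho\sqrt{\Sigma_{ii}/(p(1-p))}>0$. Conditioning the variance on $Y_2$ gives
\[
(1-\varrho^2)\Sigma_{ii}=pa_i(1-a_i)+(1-p)b_i(1-b_i)\ge\beta_ie_i .
\]
Hence $e_i\le(1-\varrho^2)\varrho^{-1}\sqrt{p(1-p)\Sigma_{ii}}$. The conditional covariance of $Y_1,Y_3$ is at least $-a_1a_3$ given $Y_2=1$, and at least $-b_1b_3$ given $Y_2=0$. Also $pa_1a_3+(1-p)b_1b_3\le e_1e_3/(p(1-p))$. Therefore
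\[
\varrho^4\ge\frac{p(1-p)\beta_1\beta_3-e_1e_3/(p(1-p))}{\sqrt{\Sigma_{11}\Sigma_{33}}}\ge\varrho^2-\frac{(1-\varrho^2)^2}{\varrho^2}=2-\varrho^{-2}.
\]
With $y=\varrho^2=e^{-1/\theta^2}<1$, this reads $(1-y)(1-y-y^2)\ge0$. Thus $y\le(\sqrt5-1)/2$, as claimed.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tilt}}
\begin{proof}
First let $|z|\le1/(6D)$. Put $\zeta=e^z-1$, $b=1+1/D$ and $\varepsilon=|\zeta|b^{D-1}$. By convexity, $|\zeta|\le(e^{1/6}-1)/D\le1/(2eD)$. As $b^D\le e$, we get $\varepsilon\le1/(2D+2)$, and so $(1+\varepsilon)/(1-\varepsilon)\le b$.

\textbf{Step 1: Induction on the tilted set.} Write $F_B=\prod_{i\in B}(1+\zeta Y_i)$ and $Y^T=\prod_{i\in T}Y_i$. Let $n(T,B)$ count the vertices of $B$ with a neighbor in $T$. We claim that $\E F_B\ne0$ and
\begin{equation}\label{eq:ind}
|\E[Y^TF_B]|\le b^{n(T,B)}\,\E[Y^T]\,|\E F_B|\qquad\text{whenever }T\cap B=\emptyset .
\end{equation}
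This is clear for $B=\emptyset$, and we induct on $|B|$. For any $i\in B$ and $B'=B\setminus\{i\}$, we have $\E F_B=\E F_{B'}+\zeta\E[Y_iF_{B'}]$. The induction hypothesis gives
\begin{equation}\label{eq:del}
|\E F_B|\ge(1-\varepsilon)|\E F_{B'}|>0 .
\end{equation}
If $n=n(T,B)$ is zero, \eqref{eq:ind} holds by independence. Otherwise choose $i\in B$ with a neighbor in $T$. Then $n(T,B')=n-1$ and $n(T\cup\{i\},B')\le(n-1)+(D-1)$, so
\[
|\E[Y^TF_B]|\le|\E[Y^TF_{B'}]|+|\zeta|\,|\E[Y^{T\cup\{i\}}F_{B'}]|\le b^{n-1}(1+\varepsilon)\E[Y^T]\,|\E F_{B'}| .
\]
Together with \eqref{eq:del}, this proves \eqref{eq:ind}.

\textbf{Step 2: Bound the tilted marginal.} We have $F_{[d]}=e^{z\Gamma}$ and $Y_jF_{[d]}=(1+\zeta)Y_jF_{[d]\setminus\{j\}}$. Thus
\[
|p_j(z)|\le\frac{1+\varepsilon}{1-\varepsilon}\,b^{D-1}p_j\le ep_j\qquad\text{for }|z|\le1/(6D).
\]
Cauchy's estimate gives $|\kappa_{j,m}|/m!\le ep_j(6D)^m$. For $|z|\le\rho$ we conclude that $|p_j(z)-p_j|\le ep_j\sum_{m\ge1}(3/20)^m=\frac{3e}{17}p_j\le p_j/2$.
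\end{proof}

\subsection{Proof of Lemma~\ref{lem:reuse}}
\begin{proof}
The quantity $\tilde c(A(\lambda,\tau))$ is nondecreasing in $\tau$, because the sets are nested and $\tilde c_j\ge0$. It is nonincreasing in $\lambda$, as one sees by adding the optimality inequalities at two slopes. Since $\lambda_\tau$ decreases, $W_\tau$ is nondecreasing. Also $W_d=\sum_j\tilde c_j\le2d\|\bm c\|_\infty$.

Let $A=A(\lambda_\tau,\tau)$, $A'=A(\lambda_a,\tau)$ and $\Delta=\tilde c(A)-\tilde c(A')=c(A)-c(A')$. By the two monotonicities, $0\le\Delta\le W_b-W_a$. Optimality of $A'$ at slope $\lambda_a$ gives $p(A)-p(A')\le\lambda_a\Delta$. Hence $U^{(2)}(A)-U^{(2)}(A')\le2\alpha_\tau(\lambda_a-\lambda_\tau)\Delta$, and the claim follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:alg}}
We use the following result of \citet{chan2012}. Given $d$ points in the plane, one can build in $\cO(d\log d)$ time a tree of size $\cO(d)$ with the points at its leaves. The points in a query triangle are then found in $\cO(\sqrt d)$ time, as a disjoint union of $\cO(\sqrt d)$ subtrees. The time bounds hold with high probability, that is, with probability at least $1-d^{-C}$ for any fixed $C$.

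\begin{proof}
The accepted blocks partition $[d]$, and $\lambda_a-\lambda_b\le|J|$ in each. The accuracy claim follows from Lemma~\ref{lem:reuse}. It remains to bound the time.

\textbf{Step 1: Count the intervals.} If $\bm c=0$, the first interval is accepted. Otherwise, an interval at depth $\ell$ is split only if $W_b-W_a>2^\ell\|\bm c\|_\infty/4$. Blocks at the same depth are disjoint, so their increments sum to at most $2d\|\bm c\|_\infty$. At most $\min(2^\ell,8d\,2^{-\ell})$ intervals are therefore split at depth $\ell$. Summing over $\ell$, the algorithm visits $\cO(\sqrt d)$ intervals. The endpoints $a,b$ of each block are found by binary search.

\textbf{Step 2: Select in a given direction.} Break ties by a fixed symbolic perturbation of the points. Store at each node the number of points below it and their coordinate sums, and list the leaves in an array so that subtrees are contiguous. Within a bounding box, a halfplane or strip is a union of $\cO(1)$ triangles. In $\cO(\sqrt d)$ time we can thus count its points, sum them, or sample one uniformly. We can also list them in additional time proportional to their number.

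To find the pixel of rank $\tau$ at slope $\lambda$, maintain a strip in the direction $p-\lambda\tilde c$ that contains it. Sample a point of the strip, find its rank by a halfplane count, and shrink the strip. This is randomized quickselect, which ends in $\cO(\log d)$ rounds with high probability. One more halfplane query gives $p(A(\lambda,\tau))$ and $\tilde c(A(\lambda,\tau))$. Each $W_\tau$ therefore costs $\cO(\sqrt d\log d)$, and step (ii) costs $\cO(d\log d)$.

\textbf{Step 3: Scan the accepted blocks.} For each block, select ranks $a$ and $b$ at slope $\lambda_a$, then list and sort the pixels between them. Prefix sums starting from $A(\lambda_a,a)$ give all the required values of $U^{(2)}$. The block lengths sum to $d$, so the total cost is $\cO(d\log d)$. One final sort produces $\widehat A$.

Every query is specified by one of $d$ slopes and at most two input points. A union bound over these $\cO(d^3)$ possible queries and over the selections makes all time bounds hold together.
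\end{proof}

\subsection{Proof of Theorem~\ref{thm:sld}(a)}
\begin{proof}
Jensen's inequality gives $M_{j,\tau}\le S_{j,\tau}$. The tangent to $y\mapsto1/y$ at $x$ gives $M_{j,\tau}\ge p_j/x-c_j/x^2$. By \eqref{eq:id1},
\[
0\le S_{j,\tau}-M_{j,\tau}\le\frac1{x^2}\E\frac{Y_jZ^2}{\tau+\Gamma}.
\]
Summing over $j\in[d]$ proves the first claim. Summing over $j\in A$ gives $0\le U(A)-2\sum_{j\in A}M_{j,\tau}\le V/q^2$. This error is one-sided, so an RMA mask has regret at most $V/q^2$. Under SLD, $V\le\sum_{i,j}\frac12(\Sigma_{ii}+\Sigma_{jj})\mathcal K_{ij}\le K_\theta q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
\textbf{Step 1: Bound the coefficients.} By Lemma~\ref{lem:tilt}, $p_j(z)$ and $\bar q(z)$ are analytic on $|z|\le\rho$. There they satisfy $|p_j(z)|\le3p_j/2$, $|\bar q(z)-q|\le q/2$ and $\E e^{z\Gamma}=e^{z\bar q(z)}$. For $t>0$ and $|w|\le\rho/t$, it follows that
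\begin{equation}\label{eq:Hb}
e^{-xt}|H_j(t,w)|\le\tfrac32p_je^{-xt+qt/2}\le\tfrac32p_je^{-xt/2}.
\end{equation}
Cauchy's estimate in $w$ gives, for every $t>0$,
\begin{equation}\label{eq:gb}
e^{-xt}|g_{j,r}(t)|\le\tfrac32p_je^{-xt/2}(t/\rho)^r .
\end{equation}

\textbf{Step 2: Split the integral.} Let $f(t)=\E[Y_je^{-t(\tau+\Gamma)}]$ and $f_k(t)=e^{-xt}\sum_{r<k}g_{j,r}(t)$. Their integrals over $(0,\infty)$ are $S_{j,\tau}$ and $M^{(k)}_{j,\tau}$. For $t\le\rho/2$, we have $f(t)=e^{-xt}H_j(t,1)$, and the series \eqref{eq:H} converges at $w=1$. By \eqref{eq:gb},
\[
|f(t)-f_k(t)|\le3p_je^{-xt/2}(t/\rho)^k .
\]
For $t>\rho/2$, we have $(t/\rho)^r\le2^{-r}(2t/\rho)^k$ when $r<k$, so $|f_k(t)|\le3p_je^{-xt/2}(2t/\rho)^k$. Finally, $\Gamma\ge1$ when $Y_j=1$, so \eqref{eq:Hb} gives
\[
\int_{\rho/2}^\infty f(t)\,dt\le\frac{f(\rho/2)}{\tau+1}\le\frac{3p_j}{2(\tau+1)}e^{-x\rho/4}.
\]
Adding the three contributions,
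\[
|S_{j,\tau}-M^{(k)}_{j,\tau}|\le3p_j\int_0^\infty e^{-xt/2}\Big(\frac{2t}\rho\Big)^kdt+\frac{3p_je^{-x\rho/4}}{2(\tau+1)}
=\frac{6p_j}x\,k!\Big(\frac4{\rho x}\Big)^k+\frac{3p_je^{-x\rho/4}}{2(\tau+1)} .
\]
Since $4/\rho=160D$, this is (a).

\textbf{Step 3: Sum over the mask.} Use $e^{-y}\le k!/y^k$ in the second term, sum over $j\in A$, and multiply by two. The coefficient of $k!(160D/x)^k$ is $12p(A)/x+3p(A)/(\tau+1)\le9$. This is (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}
\begin{proof}
A maximizer of $U^{(k)}$ has regret at most $2\max_A|U^{(k)}(A)-U(A)|$. Theorem~\ref{thm:upper}(b) then gives the upper bound. For the lower bound put
\[
m=\lfloor D/5\rfloor\ge D/9,\qquad n=\lceil2Q/(5km)\rceil,\qquad N=nkm .
\]
Since $km\le Q/5$, we have $2Q/5\le N\le3Q/5$.

\textbf{Step 1: A reference law.} A \emph{cell} is a set of $m$ pixels that always share one label. The image has $2nk$ \emph{core} cells and $nk$ \emph{triples} of further cells, so $d=5N$. Under $P_0$, the core labels $B_i$ are independent Bernoulli$(\pi)$, where $\pi\in[3/4,7/8]$ is chosen below. In each triple exactly one cell is foreground, chosen uniformly and independently. With $G=m\sum_iB_i$ we have $\Gamma=N+G$. Hence $q\ge5N/2\ge Q$, $p_j\ge1/3$ and $\mu_j\ge d/5$. Write $U_0$ for the expected Dice score under $P_0$.

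Every optimal mask contains the core. Indeed, adding a core pixel $j$ to $A$ changes $U_0$ by
\[
2\E\frac{Y_j-Y(A)/(\tau+\Gamma)}{\tau+1+\Gamma}\ge\E\frac{2Y_j-1}{\tau+1+\Gamma}.
\]
Given the other cells, the last expectation is $\pi/(y+m)-(1-\pi)/y$ for some $y\ge N\ge m$. This is positive because $\pi\ge3/4$.

\textbf{Step 2: Create an exact tie.} Put $X=2G-3N$ and $\Lambda=4N+G\in[4N,6N]$. The triples are independent of $\Gamma$. A mask made of the core and any $t$ triple pixels therefore has
\[
U_0=2\E\frac{G+t/3}{3N+t+G}=\frac23+\frac23f(t),\qquad f(t)=\E\frac{X}{\Lambda+t-N}.
\]
We choose $\pi$ so that $\E[X/\Lambda^2]=0$. To see that this is possible, write $X=m\sum_i(2B_i-3/2)$ and $w_b=\E[\Lambda^{-2}\mid B_1=b]$. By symmetry,
\[
\E[X/\Lambda^2]=N[\pi w_1-3(1-\pi)w_0],\qquad \tfrac49w_0\le w_1\le w_0 .
\]
This is continuous in $\pi$, nonpositive at $3/4$ and positive at $7/8$, so it has a root.

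For this $\pi$, fix $t\in[0,3N]$, and put $\delta=t-N$ and $\phi(y)=-\delta+\delta^2/(y+\delta)$. Then
\[
f(t)-f(N)=\E\Big[\frac X{\Lambda^2}\phi(\Lambda)\Big]=\E\Big[\frac X{\Lambda^2}\big(\phi(\Lambda)-\phi(11N/2)\big)\Big]\le0,
\]
because $X=2\Lambda-11N$ and $\phi$ is nonincreasing on $[4N,6N]$. So every mask made of the core and exactly $N$ triple pixels is optimal. Two such masks are $A_1$, which takes the first cell of every triple, and $A_2$, which takes the second. Both have volume $3N$.

\textbf{Step 3: Add a hidden interaction.} Form $n$ disjoint \emph{groups}, each made of one triple and $k$ core cells. Call a triple or a core cell a \emph{unit}. In each group let $\chi=\prod_i(B_i-\pi)\in[-1,1]$, the product being over its core cells. For $\sigma=\pm1$, define $P_\sigma$ as follows. The core keeps its law, and the triples are independent given the core. The triple of a group selects its first, second or third cell with probabilities
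\[
(1+\sigma\chi)/3,\qquad(1-\sigma\chi)/3,\qquad1/3 .
\]
The other triples remain uniform. Under $P_\sigma$, the groups and the ungrouped units are mutually independent.

Within a group, the density relative to $P_0$ is $1+\sigma\psi\chi$, where $\psi=1,-1,0$ according to the selected cell. The product $\psi\chi$ has one mean-zero factor for each of the $k+1$ units. Every proper subset of these units thus has the same law as under $P_0$, and in particular is independent. Since $k$ pixels meet at most $k$ units, $P_+$ and $P_-$ have the same $k$-wise marginals as $P_0$.

Both laws satisfy Assumption~\ref{asm:local}. Arrange the units of each group in a path. Join two pixels if they lie in the same unit or in consecutive units. Each closed neighborhood then has at most $5m\le D$ pixels. Suppose that disjoint sets $T,T'$ with no edge between them both meet a group. They meet different units, and as the path is connected, some unit is met by neither. Their labels in that group are therefore independent. Independence across groups and ungrouped units gives the assumption.

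\textbf{Step 4: Compute the effect.} We still have $\Gamma=N+G$ with the same law of the core. Let $h(\tau)=\E[\chi/(\tau+\Gamma)]$. Passing from $P_0$ to $P_\sigma$ changes $S_{j,\tau}$ by $\sigma h(\tau)/3$ on the first cell of a grouped triple, by $-\sigma h(\tau)/3$ on its second cell, and nowhere else. Consequently $U_++U_-=2U_0$, and
\[
U_\sigma(A_1)-U_0(A_1)=-\big(U_\sigma(A_2)-U_0(A_2)\big)=\tfrac23\sigma nm\,h(3N).
\]
So $\max U_\sigma\ge\max U_0+\frac23nm|h(3N)|$ for both signs. The regret of every mask, averaged over the two signs, is then at least $\frac23nm|h(3N)|$. A $k$-wise rule has the same output distribution under both laws, so its expected regret is at least this large under one of them.

For any function $\varphi$, we have $\E[(B_i-\pi)\varphi(B_i)]=\pi(1-\pi)(\varphi(1)-\varphi(0))$. Apply this to the $k$ core cells of a group. The $k$-th difference of $1/y$ with step $m$ is $(-1)^kk!\,m^k/\prod_{i=0}^k(y+im)$. Here every factor $y+im$ lies in $[4N,6N]$, and $\pi(1-\pi)\ge7/64$. Using $nm=N/k$ and $m/N\ge5D/(27Q)$, we obtain
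\[
\frac23nm|h(3N)|\ge\frac{2N}{3k}\Big(\frac7{64}\Big)^k\frac{k!\,m^k}{(6N)^{k+1}}=\frac{k!}{9k}\Big(\frac{7m}{384N}\Big)^k\ge\frac{k!}{9k}\Big(\frac D{300Q}\Big)^k .\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:end}}
\begin{proof}
If $V>q^2$, all the bounds exceed one, by $L_1\ge V$ and \eqref{eq:cD}. Otherwise Lemma~\ref{lem:alg} gives
\[
\Reg(\widehat A)\le2\max_A|U(A)-U^{(2)}(A)|+\|\bm c\|_\infty/q^2 .
\]
Claim (a) follows from Theorem~\ref{thm:upper}(b) and \eqref{eq:cD}.

By \eqref{eq:id2}, $|U-U^{(2)}|\le V/q^2$. If $\bm Y'$ is an independent copy of $\bm Y$, integrality of $\Gamma$ gives
\[
|c_j|=\tfrac12|\E[(Y_j-Y_j')(\Gamma-\Gamma')]|\le\tfrac12\E(\Gamma-\Gamma')^2=V .
\]
This proves the first bound in (b).

For the second, compare coefficients in $\E[Y_je^{zZ}]=p_j(z)\E e^{zZ}$ to get
\[
\E[Y_jZ^2]=\kappa_{j,2}+p_jV,\qquad\E[Y_jZ^3]=\kappa_{j,3}+3c_jV+p_j\E Z^3 .
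\]
Also $\E Z^3=\sum_j\kappa_{j,2}$ and $\E Z^4=3V^2+\sum_j\kappa_{j,3}$. Expanding $1/(x+Z)$ two terms further than in \eqref{eq:id1},
\[
U(A)-U^{(2)}(A)=\frac2{x^3}\sum_{j\in A}\kappa_{j,2}-\frac2{x^4}\E[Y(A)Z^3]+\frac1{x^4}\E\frac{2Y(A)Z^4}{\tau+\Gamma}.
\]
In absolute value, the three terms are at most $2L_2/x^3$, $(2L_3+6L_1^2+xL_2)/x^4$ and $(3L_1^2+L_3)/x^4$. Their sum is at most $3L_2/q^3+(9L_1^2+3L_3)/q^4$, which completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rma} and Theorem~\ref{thm:sld}(b)}
\begin{proof}
The upper bound in Proposition~\ref{prop:rma} follows from Theorem~\ref{thm:sld}(a) and \eqref{eq:cD}. The two lower bounds use the same probability map.

\textbf{Step 1: A map with two levels.} Take $N$ \emph{sure} pixels with $p_j=1$, and a set $T$ of $3N$ pixels with $p_j=\pi=1/3+a/N$. Here $a>0$ is fixed and $N\to\infty$. Adding a sure pixel never lowers the Dice score. It therefore suffices to consider masks made of all sure pixels and $sN$ pixels of $T$, with $s\in[0,3]$. RMA masks also have this form, because sure pixels have the largest RMA scores and the best RMA value $2\tau/(\tau+q)$ increases for $\tau\le N$.

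For these masks, $x=(s+3)N+3a$ and $p(A)=x/3+a(s-1)$. Suppose that $\sum_{j\in T}|c_j-2K/9|=o(N)$ for some constant $K\ge1$. Then $V=2KN/3+o(N)$, and \eqref{eq:M2} gives, uniformly in $A$,
\begin{equation}\label{eq:u}
U^{(2)}(A)=\frac23+\frac2Nu(s)+o(N^{-1}),\qquad u(s)=\frac{a(s-1)}{s+3}-\frac{2K(s-1)}{9(s+3)^2}.
\end{equation}
In the variable $y=1/(s+3)$, the function $u$ is quadratic with leading coefficient $8K/9$. Moreover, $u(3)-u(0)=2a/3-K/27$.

\textbf{Step 2: RMA selects the wrong volume.} Let $D$ divide $N$. Split $T$ into independent blocks of $D$ pixels, each block sharing one label. Then Assumption~\ref{asm:local} holds and $K=D$. By Theorem~\ref{thm:upper}, $U=U^{(2)}+\cO(N^{-2})$. Since $0\le\mu_j-q\le D$, we have $M_{j,\tau}=p_j/x-c_j/x^2+\cO(N^{-3})$. The RMA objective thus has the form \eqref{eq:u} with $u$ replaced by $\tilde u=u-2Ky^2/9$, which is still strictly convex in $y$.

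Take $a=D/24$. Then $\tilde u(3)-\tilde u(0)=D/108$, so every RMA mask has $s\to3$. But $u(0)-u(3)=D/108$. As $q\sim2N$, the regret is at least $(1-o(1))D/(54N)=(1/27-o(1))D/q$. This proves Proposition~\ref{prop:rma}.

\textbf{Step 3: Realize small correlations.} Let $(R_{ij})_{i\ne j}$ be symmetric on $T$, with $\sum_{j\ne i}|R_{ij}|\le1/6$ for every $i$. There is a random matching that contains each edge $ij$ with probability $w_{ij}=3|R_{ij}|$. To construct it, process the edges one at a time. When $ij$ is reached, both ends are free with probability at least $1-2(1/2-w_{ij})\ge w_{ij}$, so it can be added with the required probability.

Give each matched pair Bernoulli$(\pi)$ labels with correlation $\operatorname{sign}(R_{ij})/3$, which is feasible for $\pi\in[1/4,1/2]$. Unmatched pixels also get Bernoulli$(\pi)$ labels. Given the matching, the pairs and the unmatched pixels are independent. The resulting \emph{matching law} has correlations $R_{ij}$.

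Conditioning on the matching gives $\E Z^4=\cO(N^2)$ and $\Var Y(A)=\cO(N)$. We also have
\[
\Big|\frac{Y(A)}{\tau+\Gamma}-\frac{p(A)}x\Big|\le\frac{|Y(A)-p(A)|+|Z|}x .
\]
By Cauchy--Schwarz, the right side of \eqref{eq:id2} is $\cO(N^{-3/2})$ under any matching law.

\textbf{Step 4: Two laws with exact SLD covariance.} Place the sure pixels in one quadrant of a square grid with $d=4N$. For $\theta\le1/3$ we have $K_\theta<1.05$. Fix an absolute constant $\gamma\in(0,1/30]$, chosen below, and put $\eta=\gamma/N$.

Let $P_0$ be the matching law with $R_{ij}=\mathcal K_{ij}$. Let $P_1$ be the following mixture. With probability $\eta$, all of $T$ shares one Bernoulli$(\pi)$ label. Otherwise, use the matching law with $R_{ij}=(\mathcal K_{ij}-\eta)/(1-\eta)$. Its absolute row sums are at most $(0.05+3\gamma)/(1-\eta)\le1/6$, so this law exists. All components have the same marginals, so $P_0$ and $P_1$ both satisfy SLD exactly.

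The boundary of $T$ has length $\cO(\sqrt N)$ and the kernel has Gaussian decay, so \eqref{eq:u} holds with $K=K_\theta$. When all of $T$ is foreground, $\Gamma=4N$; when it is background, $\Gamma=N$. By \eqref{eq:id2} and Step~3, the expected Dice score under $P_\iota$, for $\iota\in\{0,1\}$, is
\begin{gather*}
U_\iota(A)=\frac23+\frac2N\big[u(s)+\iota\gamma g(s)\big]+o(N^{-1}),\\
g(s)=\frac1{(s+3)^2}\Big[\frac43\Big(\frac{1+s}{5+s}-\frac13\Big)+\frac23\Big(\frac1{2+s}-\frac13\Big)\Big].
\end{gather*}
Here $g(3)-g(0)=\frac1{270}+\frac1{135}=\frac1{90}$.

\textbf{Step 5: No mask suits both laws.} Take $a=K_\theta/18-\gamma/120>0$. Then $2u+\gamma g$ has equal values at $s=0$ and $s=3$. The function $g$ is smooth in $y\in[1/6,1/3]$, and $K_\theta\ge1$. So for a sufficiently small absolute $\gamma$, the function $2u+\gamma g$ is convex in $y$, and its endpoint value is its maximum. For every $s$,
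\[
[u(0)-u(s)]+[(u+\gamma g)(3)-(u+\gamma g)(s)]\ge(u+\gamma g)(3)-(u+\gamma g)(0)=\frac\gamma{180}.
\]
The regrets of any mask under $P_0$ and $P_1$ therefore sum to at least $(\gamma/90-o(1))/N$, uniformly over masks. Averaging over the randomization and using $d=4N$ proves Theorem~\ref{thm:sld}(b), with $c_0=\gamma/50$.
\end{proof}

\end{document}
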